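# A Short Proof of the Fundamental Limits of Robust Dynamic Coded Distributed Storage with Partially Storage Constrained Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit Robust Dynamic Coded Distributed Storage (RDCDS) when $S$ of the $N$ servers may each hold at most a $1/K_c$ fraction of the message. Zhao, Jia and Jia determined the optimal update threshold, upload cost and steady-state download cost for this problem, using staircase codes re-encoded into further staircase codes. We give a short, self-contained proof of their theorem. The storage code is a single banded matrix over a large extension field. Reads and secure updates both follow from one fact: a square submatrix is invertible if its diagonal lies in the band. Both costs are values of one linear program. The proof does not split into parameter regimes, and it also covers arbitrary rational storage limits that differ from server to server.

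## I. Introduction

In Robust Dynamic Coded Distributed Storage (RDCDS), $N$ servers hold a coded message that users read and modify while some servers are unavailable. A read must succeed whenever $R_r$ servers respond. An update at time $t$ adds an increment to the message and hides the increment from any $X^{(t)}$ servers. It must succeed whenever $R_u^{(t)}$ servers respond, although the other servers keep their old contents. Users do not know the history of the system. The aim is to minimize the update threshold $R_u^{(t)}$, the download cost $C_r^{(t)}$ and the upload cost $C_u^{(t)}$. The problem is close to communication-efficient secret sharing [3], [4] and to private read and write [5]. Jia and Jia [2] solved it when all servers have the same storage limit.

Zhao, Jia and Jia [1] solved the partially constrained problem, in which $S$ servers have the limit $1/K_c$ and the others have none. Theirs is the only proof of this result that we know. Its converse imports three lemmas from [2], and for $S\ge K_c$ it uses the scheme of [2]. For $S<K_c$ it builds one staircase code and re-encodes selected rows into $K_c-S-1$ further staircase codes. Decoding is by successive cancellation, and the increments of dropout servers are cancelled by a recursion. Reads and updates each split into two regimes, and each of the four regimes has its own optimality calculation.

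In this work we prove the same theorem with a simpler code. Append noise to the message to form one vector. The $j$-th symbol of every server is a linear combination of the entries in a window of this vector, and the window slides to the right as $j$ grows. A read downloads symbols in order until there are as many equations as unknowns. An update changes only an initial segment of the vector, so symbols whose windows lie beyond that segment need no upload. One lemma on minors shows that both operations work, and one lemma on a linear program shows that both are optimal. The argument allows any rational storage limits, so it also covers the heterogeneous problem raised in the conclusion of [1] for such limits. The price is a much larger coding alphabet, which the theorem does not restrict.

Several ingredients are borrowed. Reading a prefix of each share comes from [3], [4], and forcing the coded increment to vanish at dropout servers comes from [5], [2]. Matrices whose minors vanish only when their zero pattern forces it are called superregular, and they are used for convolutional codes [6]. We prove that a minor is nonzero by isolating one extreme power in its expansion, as in [7], with product exponents as in [8]. Our converse condenses the arguments of [2], [1], with a conditional entropy in place of the relaxed problem used in [1]. What is new is the choice of the band and the resulting common treatment of reads and updates. We use no result of these papers without proof.

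*Notations:* We write $[a:b]=\{a,\dots,b\}$ and $[b]=[1:b]$, with $[0]=\varnothing$. For a set $\mathcal B$ of servers, $\mathbf S_{\mathcal B}$ means $(\mathbf S_n)_{n\in\mathcal B}$, and likewise for other variables. Entropies are measured in message symbols.

## II. Problem Statement

The message $\mathbf W^{(t)}$ lies in $\mathbb F_q^L$, and $\mathbf W^{(0)}$ is uniform. Server $n$ stores $\mathbf S_n^{(t)}$, and $\mathbf S^{(t)}=\mathbf S^{(t)}_{[N]}$. A coordinator sets up $\mathbf S^{(0)}$. The servers have storage limits $c_1\le\dots\le c_N$, each a positive rational number or $\infty$. The partially constrained problem of [1] is the case

$$c_1=\dots=c_S=1/K_c,\qquad c_{S+1}=\dots=c_N=\infty, \tag{1}$$

where $K_c$ is a positive integer. Two conditions hold at all times.

- **$R_r$-recoverability:** $\mathbf W^{(t)}$ is a function of the storage of any $R_r$ servers, where $R_r\le N$.
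- **Storage cost:** $H(\mathbf S_n^{(t)})\le c_nL$ for every $n$.

In slot $t$, a known set $\mathcal D^{(t)}$ of servers drops out, and the servers in $\mathcal A^{(t)}=[N]\setminus\mathcal D^{(t)}$ are available. The user performs one of two operations, without knowledge of earlier slots.

In a *read*, the user downloads $\mathbf A_n^{(t)}$ from each available server.

- **Determinacy:** $\mathbf A_n^{(t)}$ is a function of $\mathbf S_n^{(t)}$.
- **Correctness:** The downloads determine $\mathbf W^{(t)}$.
- **Storage transition:** The message and the storage do not change.

In an *update*, the user has a uniform increment $\boldsymbol\Delta^{(t)}\in\mathbb F_q^L$ and uploads $\mathbf Q_n^{(t)}$ to each available server. Write $\mathbf Q^{(t)}$ for all the uploads.

- **Correctness:** $\mathbf W^{(t+1)}=\mathbf W^{(t)}+\boldsymbol\Delta^{(t)}$.
- **$X^{(t)}$-security:** $\boldsymbol\Delta^{(t)}$ is independent of $\mathbf Q^{(t)}_{\mathcal X}$ for every $\mathcal X\subset\mathcal A^{(t)}$ with $|\mathcal X|\le X^{(t)}$.
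- **Storage transition:** If server $n$ is available, $\mathbf S_n^{(t+1)}$ is a function of $(\mathbf S_n^{(t)},\mathbf Q_n^{(t)})$. Otherwise $\mathbf S_n^{(t+1)}=\mathbf S_n^{(t)}$.
- **Independence:** $(\boldsymbol\Delta^{(t)},\mathbf Q^{(t)})$ is independent of $\mathbf S^{(t)}$.

The normalized costs are

$$C_r^{(t)}=\frac1L\sum_{n\in\mathcal A^{(t)}}H(\mathbf A_n^{(t)}),\qquad C_u^{(t)}=\frac1L\sum_{n\in\mathcal A^{(t)}}H(\mathbf Q_n^{(t)}).$$

The update threshold $R_u^{(t)}$ is the least $r\le N$ such that the scheme can perform an $X^{(t)}$-secure update whenever at least $r$ servers are available. It is $\infty$ if there is no such $r$.

Let $\kappa$ be the least integer with $c_1+\dots+c_\kappa\ge1$. Recoverability from the first $R_r$ servers requires that $\kappa$ exist and satisfy $\kappa\le R_r$, which we assume. Put

$$\Omega=R_r-\kappa .$$

As in [1], [2], the system is in its *steady state*, written $t>t_0$, once it has been through all dropout patterns and security levels. We need this only in the form used in the converse of [1]: for every set $\mathcal E$ of $\Omega$ servers, an update was performed in some slot $\tau\le t_0$ with

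$$|\mathcal E\setminus\mathcal D^{(\tau)}|\le X^{(\tau)}. \tag{2}$$

## III. Main Results

For $\mathcal A\subset[N]$ and an integer $e\ge0$, let $P(\mathcal A,e)$ be the minimum of $\sum_{n\in\mathcal A}y_n$ subject to

$$0\le y_n\le c_n\quad(n\in\mathcal A),\qquad \sum_{n\in\mathcal A\setminus\mathcal E}y_n\ge1\quad(\mathcal E\subset\mathcal A,\ |\mathcal E|=e). \tag{3}$$

**Theorem 1.** *Let the limits $c_n$ be positive rationals or $\infty$, with $\kappa\le R_r$. Every scheme satisfies*

$$R_u^{(t)}\ge N-\Omega+X^{(t)}, \tag{4}$$

$$C_r^{(t)}\ge P(\mathcal A^{(t)},\Omega)\qquad\text{for }t>t_0, \tag{5}$$

$$C_u^{(t)}\ge P(\mathcal A^{(t)},N-R_r+X^{(t)}). \tag{6}$$

*For every prime power $q$ and a suitable message length, one scheme achieves all three bounds. That is, in every slot $t\ge0$ it can read whenever $|\mathcal A^{(t)}|\ge R_r$, it can update whenever $|\mathcal A^{(t)}|\ge N-\Omega+X^{(t)}$, and its costs are at most the right-hand sides of (5) and (6).*

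**Remark 1.** For the limits (1), this is Theorem 1 of [1]. Here $\kappa=\min(S+1,K_c)$, so $\Omega=R_r-S-1$ if $S<K_c$ and $\Omega=R_r-K_c$ otherwise. The download program of [1] is (3) with $e=\Omega$. The upload program of [1] has one sum constraint for each set $\mathcal R\setminus\mathcal X$, where $\mathcal X\subset\mathcal R\subset\mathcal A^{(t)}$, $|\mathcal R|=R_r-|\mathcal D^{(t)}|$ and $|\mathcal X|=X^{(t)}$. These are exactly the sets obtained by deleting $N-R_r+X^{(t)}$ servers from $\mathcal A^{(t)}$.

## IV. Converse Proof of Theorem 1

Say that $\mathbf V$ is *hidden from* $\mathbf Y$ if $\mathbf V$ is uniform on $\mathbb F_q^L$ and independent of $\mathbf Y$. In that case $\mathbf V+g(\mathbf Y)$ is hidden from $\mathbf Y$ for every function $g$; this is the one-time pad. If $\mathbf V$ is hidden from $\mathbf Y$ and is determined by $\mathbf Y$ together with $(\mathbf Y_n)_{n\in\mathcal T}$, then

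$$L=H(\mathbf V\mid\mathbf Y)\le\sum_{n\in\mathcal T}H(\mathbf Y_n\mid\mathbf Y). \tag{7}$$

**Lemma 1.** *Suppose slot $t$ is an update. Let $\mathcal B=\mathcal D^{(t)}\cup\mathcal X$, where $\mathcal X\subset\mathcal A^{(t)}$ and $|\mathcal X|\le X^{(t)}$. Then*

*(a) $\mathbf W^{(t+1)}$ is hidden from $(\mathbf S^{(t)},\mathbf S_{\mathcal B}^{(t+1)})$;*

*(b) $\mathbf W^{(\tau)}$ is hidden from $\mathbf S_{\mathcal B}^{(\tau)}$ for every $\tau>t$.*

*Proof.* By security and independence, $\boldsymbol\Delta^{(t)}$ is hidden from $(\mathbf S^{(t)},\mathbf Q_{\mathcal X}^{(t)})$. This pair determines $\mathbf W^{(t)}$ and $\mathbf S_{\mathcal B}^{(t+1)}$, so the one-time pad gives (a).

We prove (b) by induction on $\tau$, starting from (a). A read changes nothing. If slot $\tau$ is an update, then $(\boldsymbol\Delta^{(\tau)},\mathbf Q^{(\tau)})$ is independent of $(\mathbf W^{(\tau)},\mathbf S_{\mathcal B}^{(\tau)})$, which is a function of $\mathbf S^{(\tau)}$. Hence $\mathbf W^{(\tau)}$ is hidden from $(\mathbf S_{\mathcal B}^{(\tau)},\boldsymbol\Delta^{(\tau)},\mathbf Q^{(\tau)})$. By the one-time pad, so is $\mathbf W^{(\tau+1)}$, and this triple determines $\mathbf S_{\mathcal B}^{(\tau+1)}$. ∎

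**Lemma 2.** *Suppose slot $t$ is an update, and put $u_n=H(\mathbf S_n^{(t+1)}\mid\mathbf S^{(t)})/L$ for $n\in\mathcal A^{(t)}$. Then $u_n\le c_n$ and $u_n\le H(\mathbf Q_n^{(t)})/L$. Moreover, $\sum_{n\in\mathcal T}u_n\ge1$ whenever $\mathcal T,\mathcal X\subset\mathcal A^{(t)}$ satisfy $|\mathcal X|\le X^{(t)}$ and $|\mathcal T\cup\mathcal X\cup\mathcal D^{(t)}|\ge R_r$.*

*Proof.* The two upper bounds follow from the storage cost and the storage transition. For the last claim, apply (7) with $\mathbf V=\mathbf W^{(t+1)}$, with $\mathbf Y$ the pair in Lemma 1(a), and with $\mathbf Y_n=\mathbf S_n^{(t+1)}$. Recoverability shows that these determine $\mathbf V$. Since $\mathbf Y$ includes $\mathbf S^{(t)}$, we have $H(\mathbf Y_n\mid\mathbf Y)\le Lu_n$. ∎

We now prove the three bounds.

**(Lower bound on the update threshold.)** Split the $\Omega+1$ servers of $[\kappa:R_r]$ into a set $\mathcal X$ of size $\min(X^{(t)},\Omega+1)$ and a remainder $\mathcal D$. If an update were possible with dropout set $\mathcal D$, Lemma 2 with $\mathcal T=[\kappa-1]$ would give $c_1+\dots+c_{\kappa-1}\ge1$. This contradicts the definition of $\kappa$. So the update fails for some set of $\min(N-\Omega-1+X^{(t)},N)$ available servers, which proves (4).

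**(Lower bound on the download cost.)** Put $y_n=H(\mathbf A_n^{(t)})/L$, so that $y_n\le c_n$. Let $\mathcal E\subset\mathcal A^{(t)}$ have size $\Omega$. By (2) and Lemma 1(b), $\mathbf W^{(t)}$ is hidden from $\mathbf S_{\mathcal E}^{(t)}$, and hence from $\mathbf A_{\mathcal E}^{(t)}$. Then (7) gives $\sum_{n\in\mathcal A^{(t)}\setminus\mathcal E}y_n\ge1$. Thus $(y_n)$ satisfies (3) with $e=\Omega$, which proves (5).

**(Lower bound on the upload cost.)** Let $\mathcal E\subset\mathcal A^{(t)}$ have size $e=N-R_r+X^{(t)}$. Choose $\mathcal X\subset\mathcal E$ of size $X^{(t)}$ and put $\mathcal T=\mathcal A^{(t)}\setminus\mathcal E$. Then $|\mathcal T\cup\mathcal X\cup\mathcal D^{(t)}|=R_r$. By Lemma 2, $(u_n)$ satisfies (3) and $C_u^{(t)}\ge\sum_nu_n$, which proves (6). ∎

## V. Achievability Proof of Theorem 1

We first show the code in a small case. The general proof does not depend on the example.

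### A. Motivating Example

Take $N=4$, $R_r=3$, $K_c=3$ and $S=1$, so that $\Omega=1$. Let $L=6$.

*1) Construction of the Storage:* Let $\mathbf m=(m_1,\dots,m_{10})$ consist of the six message symbols followed by four noise symbols. The storage has four layers. In each layer, every listed server holds its own linear combination of the starred entries.

$$\begin{array}{c|c|cccccc|cccc}
\text{layer}&\text{servers}&m_1&m_2&m_3&m_4&m_5&m_6&m_7&m_8&m_9&m_{10}\\ \hline
1&1,2,3,4&*&*&*&*&*&*&*&&&\\
2&1,2,3,4&&&&*&*&*&*&*&&\\
3&2,3,4&&&&&&&*&*&*&\\
4&2,3,4&&&&&&&&&*&*
\end{array}$$

Server 1 holds $2=L/K_c$ symbols. The coefficients are chosen so that every square submatrix with only starred entries on its diagonal is invertible.

*2) Execution of the Read Operation:* Suppose Server 1 drops out. Layers 1, 2 and 3 give nine equations in $m_1,\dots,m_9$. The diagonal of this system pairs layer 1 with $m_1,m_2,m_3$, layer 2 with $m_4,m_5,m_6$, and layer 3 with $m_7,m_8,m_9$. All these entries are starred, so the user can decode. The cost is $9/6=P(\{2,3,4\},1)$.

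*3) Execution of the Update Operation:* Suppose Server 1 drops out and $X^{(t)}=0$. The user adds $(\boldsymbol\Delta^{(t)},z_7,z_8,0,0)$ to $\mathbf m$, choosing $z_7,z_8$ so that the two symbols of Server 1 do not change. Layer 4 is unaffected, so the cost is again $9/6$.

Suppose instead that no server drops out and $X^{(t)}=1$. The user adds $(\boldsymbol\Delta^{(t)},z_7,\dots,z_{10})$ with independent uniform $z_i$. At any one server, the upload for layer $j$ is masked by $z_{6+j}$, which appears in no earlier layer. The cost is $14/6=P([4],2)$.

### B. General Scheme

Put $\ell_n=c_nL$, and choose $L$ so that $L$ and all finite $\ell_n$ are multiples of $N!$. For the limits (1), $L=K_c\,N!$ will do. For $\mathcal B\subset[N]$ and real $x\ge0$, define

$$f_{\mathcal B}(x)=\sum_{n\in\mathcal B}\min(\ell_n,x).$$

This function will count the symbols held by $\mathcal B$ in the first $x$ layers. It also solves the program (3).

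**Lemma 3.** *Let $\mathcal A\subset[N]$, and let $e\ge0$ be an integer. Suppose $f_{\mathcal A}(x)\ge L+ex$ for some $x\ge0$, and let $\lambda=\lambda(\mathcal A,e)$ be the least such $x$. Then $\lambda$ is a positive integer, and*

$$f_{\mathcal A}(\lambda)=L+e\lambda=L\cdot P(\mathcal A,e).$$

*Proof.* Since $f_{\mathcal A}$ is continuous and $f_{\mathcal A}(0)=0$, we have $\lambda>0$ and $f_{\mathcal A}(\lambda)=L+e\lambda$. This equation reads

$$k\lambda=L-\sum_{n\in\mathcal A:\ \ell_n<\lambda}\ell_n,\qquad k=|\{n\in\mathcal A:\ell_n\ge\lambda\}|-e .$$

Here $k$ is the slope of $f_{\mathcal A}(x)-ex$ just to the left of $\lambda$, so minimality gives $k\ge1$. In particular $|\mathcal A|>e$. As $k\le N$ and $k\lambda$ is a multiple of $N!$, $\lambda$ is an integer.

Scale (3) by $L$. The point $y_n=\min(\ell_n,\lambda)$ has sum $L+e\lambda$. It is feasible, since deleting $e$ coordinates removes at most $e\lambda$. Conversely, let $(y_n)$ be feasible. Let $\mathcal E$ index its $e$ largest coordinates, and let $x$ be the next largest coordinate. Then

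$$\sum_{n\in\mathcal A}\min(y_n,x)=\sum_{n\in\mathcal A\setminus\mathcal E}y_n+ex\ge L+ex .$$

The left side is at most $f_{\mathcal A}(x)$, so $x\ge\lambda$. It is also at most $\sum_ny_n$, so $\sum_ny_n\ge L+e\lambda$. ∎

*1) Construction of the Storage:* The number of layers is $J=\lambda([\kappa],0)$. Since $\ell_1+\dots+\ell_\kappa\ge L$, this number exists and $J\le\ell_\kappa$. For $0\le j\le J$, define

$$a_j=f_{[R_r]}(j),\qquad b_j=L+\Omega j .$$

Both sequences are nondecreasing. Every server $n\ge\kappa$ has $\ell_n\ge J$, and so

$$a_j=f_{[N]}(j)-(N-R_r)j,\qquad a_J=f_{[\kappa]}(J)+\Omega J=b_J. \tag{8}$$

Put $M=b_J$, and let $\mathbb F=\mathbb F_q(\theta)$ be an extension of degree $\mu>NJM^2$. From now on, symbols are elements of $\mathbb F$. A message of $L$ such symbols is a message of $\mu L$ symbols of $\mathbb F_q$ with the same addition, and the normalized costs and limits are unaffected.

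For each server $n$ and each layer $1\le j\le\min(\ell_n,J)$, define the row vector $\mathbf g_{n,j}\in\mathbb F^M$ by

$$\mathbf g_{n,j}(i)=\begin{cases}\theta^{\,(N(j-1)+n)\,i},&a_{j-1}<i\le b_j,\\[2pt] 0,&\text{otherwise.}\end{cases} \tag{9}$$

At every time $t$, there is a column vector $\mathbf m^{(t)}\in\mathbb F^M$ whose first $L$ entries are $\mathbf W^{(t)}$, and the storage is

$$\mathbf S_n^{(t)}=\big(\mathbf g_{n,j}\,\mathbf m^{(t)}\big)_{j\le\min(\ell_n,J)}. \tag{10}$$

The coordinator fills the other entries of $\mathbf m^{(0)}$ with uniform noise. Server $n$ holds at most $\ell_n$ symbols, so the storage limits are met. The next lemma is all that we need about the coefficients.

**Lemma 4.** *Let $\lambda\in[J]$, and let $p_0\le\dots\le p_\lambda$ be integers with $a_j\le p_j\le b_j$ for $0\le j\le\lambda$. Take any set of rows (9) from layers $1,\dots,\lambda$, with at most $p_j-p_{j-1}$ rows from layer $j$. Their restrictions to the columns $[p_0+1:p_\lambda]$ are linearly independent.*

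*Proof.* Give the row $\mathbf g_{n,j}$ the label $N(j-1)+n$, and let $r_1<\dots<r_k$ be the labels of the chosen rows. Assign to the chosen rows of layer $j$, in order, the columns $p_{j-1}+1,p_{j-1}+2,\dots$. This gives columns $i_1<\dots<i_k$ in $[p_0+1:p_\lambda]$. A column $i$ assigned to layer $j$ satisfies $a_{j-1}\le p_{j-1}<i\le p_j\le b_j$. So the diagonal of the resulting $k\times k$ submatrix lies in the band.

In its determinant, the term of a permutation $\pi$ is either $0$ or $\pm\theta^{\sum_sr_si_{\pi(s)}}$, and the term of the identity is not $0$. The identity alone has the largest exponent: if $s<s'$ and $\pi(s)>\pi(s')$, then swapping these two values raises the exponent by $(r_{s'}-r_s)(i_{\pi(s)}-i_{\pi(s')})>0$. The determinant is therefore the value at $\theta$ of a monic polynomial over $\mathbb F_q$ of degree at most $M\cdot NJ\cdot M<\mu$. Hence it is nonzero. ∎

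In the rest of this section, write $\mathcal A$, $\mathcal D$ and $X$ for $\mathcal A^{(t)}$, $\mathcal D^{(t)}$ and $X^{(t)}$.

*2) Execution of the Read Operation:* Let $|\mathcal A|\ge R_r$, and put

$$p_j=f_{\mathcal A}(j).$$

The first $R_r$ servers have the smallest limits, so $p_j\ge a_j$ for all $j$. In particular $f_{\mathcal A}(J)\ge a_J=L+\Omega J$, so $\lambda=\lambda(\mathcal A,\Omega)$ exists and is at most $J$. By the minimality of $\lambda$ and Lemma 3, $p_j\le b_j$ for $j\le\lambda$, with equality at $j=\lambda$.

The user downloads all symbols of layers $1,\dots,\lambda$ from the available servers. Layer $j$ supplies $p_j-p_{j-1}$ symbols, for a total of $p_\lambda=b_\lambda$. By (9), they involve only the first $b_\lambda$ entries of $\mathbf m^{(t)}$. By Lemma 4 this square system is invertible, so the user recovers these entries, which include $\mathbf W^{(t)}$. Taking $|\mathcal A|=R_r$ also proves $R_r$-recoverability. By Lemma 3,

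$$C_r^{(t)}\le f_{\mathcal A}(\lambda)/L=P(\mathcal A,\Omega).$$

*3) Execution of the Update Operation:* Let $|\mathcal A|\ge N-\Omega+X$, that is, $|\mathcal D|+X\le\Omega$. Put $e=N-R_r+X$ and

$$p_j=L+f_{\mathcal D}(j)+Xj .$$

Then $p_j\le b_j$ for all $j$, and (8) gives

$$p_j-a_j=L+ej-f_{\mathcal A}(j). \tag{11}$$

Since $p_J\le b_J=a_J$, (11) shows that $\lambda=\lambda(\mathcal A,e)$ exists and is at most $J$. It then shows that $p_j\ge a_j$ for $j\le\lambda$, with equality at $j=\lambda$. Thus $p_0=L$ and $p_\lambda=a_\lambda$.

The user will add to $\mathbf m^{(t)}$ a vector of the form

$$\dot{\mathbf m}=(\boldsymbol\Delta^{(t)},\mathbf Z,\mathbf 0),\qquad \mathbf Z\in\mathbb F^{\,a_\lambda-L}.$$

By (9), $\mathbf g_{n,j}\dot{\mathbf m}=0$ in every layer $j>\lambda$. Now let $\mathcal X\subset\mathcal A$ with $|\mathcal X|\le X$. The servers of $\mathcal D\cup\mathcal X$ have at most $f_{\mathcal D}(j)-f_{\mathcal D}(j-1)+X=p_j-p_{j-1}$ rows in layer $j$, and $\mathbf Z$ occupies the columns $[p_0+1:p_\lambda]$. By Lemma 4, for each value of $\boldsymbol\Delta^{(t)}$, the affine map

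$$\mathbf Z\longmapsto\big(\mathbf g_{n,j}\dot{\mathbf m}\big)_{n\in\mathcal D\cup\mathcal X,\ j\le\min(\ell_n,\lambda)} \tag{12}$$

is onto. In particular, some $\mathbf Z$ makes all the coordinates with $n\in\mathcal D$ zero. The user draws $\mathbf Z$ uniformly among these solutions, with fresh randomness, and sends

$$\mathbf Q_n^{(t)}=\big(\mathbf g_{n,j}\dot{\mathbf m}\big)_{j\le\min(\ell_n,\lambda)},\qquad n\in\mathcal A .$$

Each available server adds these symbols to its stored symbols in the corresponding layers.

Every stored symbol that receives no upload has $\mathbf g_{n,j}\dot{\mathbf m}=0$, because either $n\in\mathcal D$ or $j>\lambda$. So (10) holds at all $N$ servers with $\mathbf m^{(t+1)}=\mathbf m^{(t)}+\dot{\mathbf m}$, and the new message is $\mathbf W^{(t)}+\boldsymbol\Delta^{(t)}$.

The fibers of the onto affine map (12) all have the same size. Hence, once the coordinates in $\mathcal D$ are fixed to zero, $\mathbf Q_{\mathcal X}^{(t)}$ is uniform for every value of $\boldsymbol\Delta^{(t)}$. This proves $X$-security. The uploads are computed without the storage, so independence holds, and neither operation uses the history of the system. Finally, by Lemma 3,

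$$C_u^{(t)}\le f_{\mathcal A}(\lambda)/L=P(\mathcal A,N-R_r+X).$$

This completes the proof of Theorem 1. ∎

**Remark 2.** For the limits (1), an unconstrained server stores $J=(1-S/K_c)L$ symbols if $S<K_c$, and $J=L/K_c$ otherwise. These are the same amounts as in [1]. Lemma 3 also gives the costs in closed form. Consider a read or update in the range of Theorem 1, with $s$ constrained and $u$ unconstrained servers available. Then

$$P(\mathcal A,e)=\begin{cases}\dfrac{s+u}{s+u-e},&s+u-e\ge K_c,\\[8pt] 1+\dfrac{e\,(K_c-s)}{K_c\,(u-e)},&\text{otherwise.}\end{cases}$$

The choices $e=\Omega$ and $e=N-R_r+X^{(t)}$ give the four regimes treated in [1].

## VI. Conclusion

We proved the theorem of Zhao, Jia and Jia using one banded generator matrix and one linear program. The same proof determines the update threshold, the upload cost and the steady-state download cost for arbitrary rational storage limits. The scheme exists over every $\mathbb F_q$, but it computes in an extension of large degree, whereas the staircase scheme of [1] needs only a field of size $O(N+K_c)$. We do not know whether the band (9) can be filled with suitable coefficients from a field that small.
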